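# Limits of identification by non-Gaussianity in structural smooth transition vector autoregressive models with exogenous weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structural smooth transition vector autoregressive models with $M$ regimes, known nonrandom weights, and independent shocks of which at most one is Gaussian. The impact matrix is a weighted sum of regime matrices and is invertible at the observed weights. We show that $2M$ distinct weight vectors are needed to identify every bivariate model, and that almost every choice of $2M$ vectors identifies every model of every dimension. With two regimes, the exceptional choices are exactly the harmonic quadruples. For a certain fixed number of regimes, no algorithm can decide whether given rational weights identify every model of every dimension. We also give a criterion for identification at almost every parameter value, which corrects the exogenous case of a result of Virolainen (2024). The negative results use shock distributions that are invariant under some reordering or change of signs, such as independent Student's $t$ shocks with equal degrees of freedom.

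## 1 Introduction

Structural smooth transition vector autoregressive (STVAR) models are used to compare the effects of an economic shock across states of the economy. Such a comparison requires knowing which shock in one state corresponds to which shock in another. Non-Gaussianity does not settle this directly. It identifies a constant impact matrix up to the order and signs of its columns (Comon, 1994; Lanne, Meitz, and Saikkonen, 2017), so a time-varying impact matrix has one such ambiguity in each state.

Virolainen (2024) ties the states together by writing the impact matrix as a weighted sum of $M$ regime matrices. Proposition 1 of that paper states that a single ambiguity then remains, outside a null set of parameters. For exogenous weights, it asks for $M$ linearly independent weight vectors and one weight vector with no zero entry. These conditions are easy to check and do not involve the number of variables. We ask how far a result of this kind can be taken: how many weight vectors are needed, whether the null set can be removed, and whether the weights that allow its removal can be recognized.

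This paper gives four answers, for impact matrices that are invertible at the observed weights.

1. Almost every parameter value is identified if the weight vectors are connected, in a sense that requires at least $M+1$ of them. If they are not connected and the shock distribution has a symmetry, no parameter value is identified. The exogenous case of the cited proposition is therefore false as stated.
2. Identifying every model takes $2M$ weight vectors. Fewer always fail for some bivariate model, whereas almost every choice of $2M$ works for all numbers of variables at once.
3. With two regimes, five distinct weights always suffice, and four suffice unless they are harmonic.
4. For a certain fixed $M$, it is undecidable whether given rational weights identify every model of every dimension. For any fixed number of variables greater than one, with $M$ part of the input, the question is coNP-complete.

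Our counterexamples have shocks with sign or permutation symmetries, which the assumptions of Virolainen (2024) allow. They do not concern logistic weights with an endogenous switching variable, nor the endogenously nonlinear models of Duffy and Mavroeidis (2026).

The closest counting results come from signal recovery. Balan, Casazza, and Edidin (2006) show that $2M-1$ generic measurements with unknown signs determine a vector in $\mathbb R^M$ up to sign, which corresponds to a single shock. Unnikrishnan, Haghighatshoar, and Vetterli (2018) and Dokmanić (2019) obtain the count $2M$ for shuffled measurements of one vector. Their measurement matrix is generic, whereas here all shocks share the same weights. For $d$ signals that are permuted separately at each measurement, Koka et al. (2025) show that $dM$ measurements in general position suffice. Dym et al. (2025) obtain $d(M-1)+1$, together with a lower bound of order $(M-1)\log d$. That problem corresponds to observing one row of the impact matrix without sign changes. We show that an invertible impact matrix removes the dependence on $d$, even with unknown signs, and we find the exact threshold.

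Section 2 sets up the model. Section 3 determines how many weights are needed, and Section 4 treats the problem of checking them. Section 5 gives an illustration and Section 6 concludes. The proofs are in the appendix.

## 2 Structural STVAR models with exogenous weights

### 2.1 The model

Let $y_t$ be $d$-dimensional and let $M\ge2$. We consider the model

$$
y_t=\sum_{m=1}^M\alpha_{m,t}\Big(\phi_m+\sum_{i=1}^pA_{m,i}y_{t-i}\Big)+B(\alpha_t)e_t,\qquad B(\alpha_t)=\sum_{m=1}^M\alpha_{m,t}B_m. \tag{2.1}
$$

The weight vectors $\alpha_t=(\alpha_{1,t},\dots,\alpha_{M,t})$, $t=1,\dots,T$, are known nonrandom points of the unit simplex $\Delta\subset\mathbb R^M$. We call the set $\mathcal W$ of their distinct values the *design* and write $N=|\mathcal W|$. The following assumptions are maintained throughout.

**Assumption 1.** The shocks $e_t$ are identically distributed and independent of the past. Their components are mutually independent, with zero means, unit variances and almost everywhere positive densities. At most one component is Gaussian.

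**Assumption 2.** The design spans $\mathbb R^M$, and $B(w)$ is invertible for every $w\in\mathcal W$.

Virolainen (2024) also takes each $B_m$ to be invertible. This follows from Assumption 2 when the design contains the pure regimes. Our positive results do not need it, and we note after each negative result how it is affected.

Two models are *observationally equivalent* if, at every $t$, they give the same distribution of $y_t$ conditional on each value of the lags. Their shock distributions may differ. A *signed permutation* is a permutation matrix whose nonzero entries are allowed to be $\pm1$. A model is *identified* if every equivalent model has $\tilde B_m=B_mP$, $m=1,\dots,M$, for a single signed permutation $P$. The autoregressive parameters are determined by the conditional mean, because the design spans $\mathbb R^M$. They are arbitrary in all that follows.

### 2.2 Matching the shocks across weights

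We use the following result of Comon (1994). If $B$ and $\tilde B$ are invertible, $e$ and $\tilde e$ satisfy Assumption 1, and $Be$ and $\tilde B\tilde e$ have the same distribution, then $B^{-1}\tilde B$ is a signed permutation. Equivalent models therefore satisfy

$$
\tilde B(w)=B(w)P_w,\qquad w\in\mathcal W, \tag{2.2}
$$

with signed permutations $P_w$.

A *mismatch of order $d$* is a pair of linear maps $B,\tilde B:\mathbb R^M\to\mathbb R^{d\times d}$, invertible on $\mathcal W$, that satisfy (2.2) with signed permutations that are not all equal. This definition makes sense for any finite spanning set of nonzero vectors. We call a design *$d$-identifying* if every $d$-variate model is identified under it, and *identifying* if this holds for all $d$.

**Lemma 1.** *A design is $d$-identifying if and only if it has no mismatch of order $d$. A mismatch of order $d$ yields one of every larger order. The existence of a mismatch of a given order is preserved by invertible linear maps of $\mathbb R^M$ and by multiplying individual vectors by nonzero scalars.*

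The lemma is proven in Appendix A.1. We say that the shock distribution *has a symmetry* if $Pe_t$ is distributed as $e_t$ for some signed permutation $P\neq I$. One symmetric shock, for instance a Gaussian one, is enough. So are two shocks with the same distribution. For equivalent models, each $P_wP_v^{-1}$ preserves the distribution of $e_t$. Thus a model without a symmetry is always identified, and every counterexample must have one.

## 3 Identification by non-Gaussianity from finitely many weights

### 3.1 Identification almost everywhere

Let $M=2$ and $\mathcal W=\{(1,0),(\tfrac12,\tfrac12)\}$. These vectors are linearly independent and the second has no zero entry, so they meet the conditions of Virolainen (2024, Proposition 1). Let $P\ne I$ be a symmetry of the shock distribution, and set

$$
\tilde B_1=B_1,\qquad \tilde B_2=(B_1+B_2)P-B_1. \tag{3.1}
$$

The two models are equivalent and share the first regime matrix. Yet $\tilde B_2-B_2=(B_1+B_2)(P-I)\neq0$, and all the matrices involved are invertible for almost every $(B_1,B_2)$. Identification thus fails almost everywhere. The proof of the cited proposition rules out alternatives in which each $\tilde B_m$ is a signed column permutation of $B_m$, but (3.1) is generally not of that form.

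The appropriate condition is connectedness in the sense of matroid theory. A design is *connected* if it cannot be partitioned into two nonempty sets whose spans meet only at zero.

**Theorem 1.** *Fix a design and $d\ge1$.*

*(i) If the design is connected, the model is identified for almost every $(B_1,\dots,B_M)$, whatever the shock distribution.*

*(ii) If the design is not connected and the shock distribution has a symmetry, the model is not identified at any parameter value.*

The proof is in Appendix A.2. If the regime matrices of both models must be invertible, the failure in (ii) still occurs almost everywhere.

A connected design has at least $M+1$ points, and any $M+1$ points in general linear position are connected. Connectedness can be checked by a rank computation: it says that only multiples of the identity have every $w\in\mathcal W$ as an eigenvector.

### 3.2 Identification at every parameter value

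Removing the null set of parameters raises the required number of weight vectors from $M+1$ to $2M$.

**Theorem 2.** *(i) No design with $N\le2M-1$ is $2$-identifying.*

*(ii) For each $N\ge2M$, almost every $(w_1,\dots,w_N)\in\Delta^N$ is an identifying design.*

Part (i) holds however the weights are placed. In part (ii), one null set of designs serves all dimensions, impact matrices and shock distributions. If the regime matrices must be invertible, part (i) holds for all designs that contain the pure regimes and for almost every design. We do not claim it for the remaining designs under that extra requirement.

The proof, in Appendix A.3, borrows two ideas from the theory of rigid frameworks. The lower bound adapts the way Grasegger, Legerský, and Schicho (2019) derive a coloring from the behavior of an algebraic curve at infinity. The upper bound uses a perturbation at a point of maximal rank, in the spirit of Connelly (2005).

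### 3.3 Models with two regimes

For $M=2$, we describe a design by the weights it gives to the second regime. Four distinct numbers are *harmonic* if they can be ordered so that their cross-ratio is $-1$, that is,

$$
(a_1-a_3)(a_2-a_4)=-(a_1-a_4)(a_2-a_3).
$$

Four equally spaced numbers are not harmonic.

**Theorem 3.** *Let $M=2$. A design is identifying if $N\ge5$, or if $N=4$ and its weights are not harmonic. Every other design has a mismatch of order two in which both impact matrices are invertible on all of $\Delta$.*

Theorem 3 is proven in Appendix A.4. Cross-ratios of four directions also govern uniqueness for convex lattice sets in discrete tomography (Gardner and Gritzmann, 1997), with a different exceptional set and a different proof.

Logistic weights with an endogenous switching variable take a continuum of values. Once their parameters are identified, Theorem 3 shows that no pair of invertible regime matrices needs to be excluded.

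## 4 Checking whether the weights are identifying

Theorem 3 suggests looking for an explicit description of the identifying designs for each $M$. The next result shows that no checkable description exists in general. Recall that a set of nonnegative integers is *recursively enumerable* if some algorithm lists its elements, and that membership in some such sets is undecidable.

**Theorem 4.** *(i) For every recursively enumerable set $\mathcal R$, there are integers $M$ and $N_0$ and a computable sequence of designs $\mathcal W_n$, each with $M$ regimes and at most $N_0$ rational weight vectors, such that*

$$
\mathcal W_n\text{ is identifying}\iff n\notin\mathcal R.
$$

*Hence, for some fixed $M$, no algorithm decides whether a rational design is identifying.*

*(ii) For each fixed $d\ge2$, deciding whether a rational design is $d$-identifying is coNP-complete when $M$ is part of the input.*

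The proof is in Appendices A.5 and A.6, and its counterexamples have invertible regime matrices. Since the question is decidable for each given $d$, part (i) also shows that the smallest dimension in which a design fails has no computable bound in terms of the design. We have not tried to minimize $M$.

The construction starts from Theorem 3: a transition through four equally spaced weights forces the same signed permutation at all four. Linking such transitions makes the signed permutations satisfy prescribed matrix equations, which can encode a Diophantine equation. Kühne and Yashfe (2022) and Slofstra (2019) encode matrix equations to prove undecidability for subspace arrangements and nonlocal games, respectively. Our use of a matrix that is similar to its own square follows an idea in the latter paper.

## 5 An illustration

Suppose a reform is phased in on a known schedule, and the shocks are independent standardized $t$ variables with equal degrees of freedom. For $d\ge2$, Theorems 1 and 3 give the following.

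| Weights of the second regime | Identified parameter values |
|---|---|
| $0,\ 1/2$ | none |
| $0,\ 1/2,\ 1$ | almost all, but not all |
| $0,\ 1/3,\ 1/2,\ 1$ | almost all, but not all |
| $0,\ 1/3,\ 2/3,\ 1$ | all |

The third schedule is harmonic. Let the variables be output and prices, and take

$$
B_1=\tilde B_1=I_2,\qquad B_2=\begin{pmatrix}-1&-1\\1&-1\end{pmatrix},\qquad \tilde B_2=\begin{pmatrix}-1&1\\-1&-1\end{pmatrix}.
$$

At the four weights, $B(w)^{-1}\tilde B(w)$ is a clockwise rotation by $0$, $90$, $180$ and $270$ degrees. The models are therefore equivalent, however long each phase lasts. After the reform, the first shock moves output and prices in opposite directions in one model and in the same direction in the other. Replacing the weight $1/2$ by $2/3$ removes every ambiguity of this kind.

## 6 Conclusion

With exogenous weights and an impact matrix that is invertible at those weights, the smallest designs that identify almost every parameter value for all admissible shock distributions have $M+1$ points. The smallest designs that identify every model with at least two variables have $2M$ points. The first property reduces to a rank condition. The second has a simple description for two regimes, but it is coNP-complete in each fixed dimension $d\geq2$ when $M$ varies, and undecidable for some fixed $M$ when the dimension is unrestricted. We leave open the smallest number of regimes for which undecidability occurs.

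## Appendix A Proofs

For real square matrices $X$ and $Y$ of the same size, we write

$$
X+\mathrm iY=\begin{pmatrix}X&-Y\\Y&X\end{pmatrix}.
$$

These real matrices multiply like complex matrices. If $Y$ is a signed permutation, so are $\pm\mathrm iY$.

### A.1 Proof of Lemma 1 and two auxiliary results

If all $P_w$ in (2.2) equal $P$, then $\tilde B=BP$, because the design spans $\mathbb R^M$. Conversely, given a mismatch, give both models the same autoregressive parameters and independent standardized $t$ shocks with equal degrees of freedom. The models are equivalent, and $\tilde B=BP$ would force $P_w=P$ for all $w$.

To raise the order by one, append to both maps the $1\times1$ diagonal block $\ell(w)$, where $\ell$ is a linear form with no zero on $\mathcal W$. The invariance claims follow from the linearity of $B$ and $\tilde B$. ∎

**Lemma A.1.** *Let $f$ and $g$ be real linear forms. Suppose that exactly one of $f$, $g$, $f-g$ and $f+g$ vanishes at each $w\in\mathcal W$, and that it is not always the same one. Then $B=f+\mathrm ig$ and $\tilde B=f-\mathrm ig$ form a mismatch of order two.*

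*Proof.* On $\mathcal W$, both determinants equal $f^2+g^2>0$. In the four cases, $P_w$ is $-1$, $1$, $-\mathrm i$ and $\mathrm i$. ∎

**Lemma A.2.** *Given a mismatch of order $d$ and a point $w^*\in\mathcal W$, there are $r\ge1$, linear maps $C,\tilde C:\mathbb R^M\to\mathbb R^{d\times r}$ and orthogonal $r\times r$ matrices $Q_w$ such that*

$$
\tilde C(w)=C(w)Q_w,\qquad \operatorname{rank}C(w)=r\qquad(w\in\mathcal W).
$$

*Moreover, $Q_{w^*}=I$, the $Q_w$ have no common nonzero fixed vector, and $P_v=P_w$ implies $Q_v=Q_w$. The family $(Q_w)$ can be chosen to depend only on $(P_w)$ and $w^*$.*

*Proof.* Multiply $\tilde B$ on the right by $P_{w^*}^{-1}$, so that $P_{w^*}=I$. The common fixed space $F$ of the $P_w$ is then a proper subspace, and each $P_w$ preserves $F^\perp$. Let the columns of $V$ be an orthonormal basis of $F^\perp$. Set $Q_w=V'P_wV$, $C=BV$ and $\tilde C=\tilde BV$. ∎

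### A.2 Proof of Theorem 1

**Part (i).** Fix a family $(P_w)$ that is not constant, and let $p_w$ be an entry of $P_w$ that varies with $w$. Consider the linear maps $B$ for which $w\mapsto B(w)P_w$ extends from $\mathcal W$ to a linear map. They form a linear subspace.

Suppose this subspace contains every $B$. Taking $B(w)$ to be each coordinate of $w$ in turn, times $I$, gives a linear map $\Lambda$ on $\mathbb R^M$ with $\Lambda w=p_ww$ for all $w\in\mathcal W$. Eigenspaces of distinct eigenvalues are independent. Separating the points with one value of $p_w$ from the others therefore contradicts connectedness.

The subspace is thus proper and has measure zero. There are finitely many families $(P_w)$, which proves (i).

**Part (ii).** Let $\mathcal W_1,\mathcal W_2$ be a disconnecting partition, and let $\pi_1,\pi_2$ be the projections of the direct sum $\mathbb R^M=\operatorname{span}\mathcal W_1\oplus\operatorname{span}\mathcal W_2$. For a symmetry $P\ne I$, put

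$$
\tilde B(w)=B(\pi_1w)+B(\pi_2w)P.
$$

Then $P_w=I$ on $\mathcal W_1$ and $P_w=P$ on $\mathcal W_2$. With the same shock distribution, the two models are equivalent and form a mismatch. The map $B\mapsto\tilde B$ is a linear bijection, so all $B_m$ and $\tilde B_m$ are invertible for almost every $B$. ∎

### A.3 Proof of Theorem 2

**Part (i).** We use two standard facts of complex algebraic geometry. Every irreducible component of the zero set of $N$ polynomials in $\mathbb C^{2M}$ has dimension at least $2M-N$. A polynomial on an irreducible variety is either constant or takes all but finitely many complex values.

Write $\mathcal W=\{w_1,\dots,w_N\}$, where $2\le N\le2M-1$. Consider the following $N$ equations in $(x,z)\in\mathbb C^M\times\mathbb C^M$:

$$
x'w_1=1,\qquad (x'w_i)(z'w_i)=1,\quad i=1,\dots,N-1.
$$

Since weights sum to one, $x=z=(1,\dots,1)'$ is a solution. An irreducible component $\mathcal X$ through this point has positive dimension. Put $q=(x'w_N)(z'w_N)$.

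*Case 1: $q$ is constant on $\mathcal X$.* Then $q=1$. Some $x'w_s$ is nonconstant on $\mathcal X$. Otherwise all $x'w_i$ and $z'w_i$ would be constant, and $\mathcal X$ would be a point because the design spans. Choose a sequence $(x_k,z_k)$ in $\mathcal X$ with $|x_k'w_s|\to\infty$. Pass to a subsequence along which every $|x_k'w_i|$ converges in $[0,\infty]$. Define the real subspaces

$$
L_1=\{w\in\mathbb R^M: x_k'w\text{ is bounded}\},\qquad L_2=\{w\in\mathbb R^M:z_k'w\to0\}.
$$

Since $z_k'w_i=1/x_k'w_i$, each $w_i$ lies in exactly one of them. Also, $w_1\in L_1$ and $w_s\in L_2$.

*Case 2: $q$ is not constant.* Choose a sequence in $\mathcal X$ with $|q|\to\infty$. Divide $x_k$ and multiply $z_k$ by $x_k'w_N$. This preserves all products $(x_k'w_i)(z_k'w_i)$ and gives $x_k'w_N=1$ and $|z_k'w_N|\to\infty$. Pass to a subsequence as above, and define

$$
L_1=\{w\in\mathbb R^M:z_k'w\text{ is bounded}\},\qquad L_2=\{w\in\mathbb R^M:x_k'w\to0\}.
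$$

Now $w_N$ lies in neither subspace, and every other $w_i$ lies in exactly one.

In both cases, choose a real linear form $f$ that vanishes on $L_1$ and at no design point outside $L_1$. Choose $g$ in the same way for $L_2$. In Case 2, scale them so that $f(w_N)=g(w_N)$. Lemma A.1 gives a mismatch of order two.

To justify the remark on invertible regime matrices, note that for almost every design, any $M$ vectors among the design points and the unit vectors are independent. Extend the design to $2M-1$ points with the same property. Take nonzero forms $f$ and $g$ that vanish on $w_1,\dots,w_{M-1}$ and on $w_M,\dots,w_{2M-2}$, respectively, and agree at $w_{2M-1}$. Lemma A.1 applies to the original design because $N\ge M$, and $f$ is nonzero at every unit vector.

**Part (ii).** Fix orthogonal $r\times r$ matrices $Q_1=I,Q_2,\dots,Q_N$ with no common nonzero fixed vector. For $W=(w_1,\dots,w_N)\in(\mathbb R^M)^N$, define

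$$
\mathcal L_W:(\mathbb R^{M\times r})^2\to(\mathbb R^{1\times r})^N,\qquad \mathcal L_W(X,\tilde X)=\big(w_i'(\tilde X-XQ_i)\big)_{i=1}^N.
$$

This linear operator depends linearly on $W$. Call $W$ *regular* if it maximizes the rank of $\mathcal L_W$. The nonregular $W$ form a proper algebraic set that is invariant under rescaling each $w_i$. They therefore form a null set in $\Delta^N$.

At a regular $W$, every $H\in(\mathbb R^M)^N$ satisfies

$$
\mathcal L_H(\ker\mathcal L_W)\subseteq\operatorname{im}\mathcal L_W. \tag{A.1}
$$

Indeed, let $\mathcal L_W\chi_1,\dots,\mathcal L_W\chi_\rho$ be a basis of the image. Suppose $\chi_0$ lies in the kernel and $\mathcal L_H\chi_0$ lies outside the image. For small $\varepsilon\neq0$, the vectors $\mathcal L_{W+\varepsilon H}\chi_1,\dots,\mathcal L_{W+\varepsilon H}\chi_\rho$ and $\varepsilon^{-1}\mathcal L_{W+\varepsilon H}\chi_0=\mathcal L_H\chi_0$ are then independent. This contradicts maximality of the rank.

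Suppose now that a regular $W$ has a mismatch for which Lemma A.2, with $w^*=w_1$, gives these $Q_i$. For $a\in\mathbb R^d$, define $X_a$ and $\tilde X_a$ by $w'X_a=a'C(w)$ and $w'\tilde X_a=a'\tilde C(w)$. The pairs $(X_a,\tilde X_a)$ lie in $\ker\mathcal L_W$ and are not all zero. Thus

$$
\operatorname{rank}\mathcal L_W<2Mr\le Nr,
$$

and there is a nonzero $(\xi_1,\dots,\xi_N)$, with $\xi_i\in\mathbb R^r$, orthogonal to the image.

Apply (A.1) to the tuple $H$ whose $i$th vector is $w_j$ and whose other vectors are zero. For all $a$, $i$ and $j$, we obtain

$$
0=w_j'(\tilde X_a-X_aQ_i)\xi_i=a'C(w_j)(Q_j-Q_i)\xi_i.
$$

As $C(w_j)$ has full column rank, $Q_j\xi_i=Q_i\xi_i$ for all $j$. The choice $j=1$ shows that this common value is $\xi_i$. So each $\xi_i$ is fixed by all $Q_j$ and must vanish, a contradiction.

Over all $d$, there are countably many $N$-tuples of signed permutations. Outside the union of the corresponding null sets, a design has no mismatch of any order. ∎

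### A.4 Proof of Theorem 3

The argument applies to any $N\ge2$ pairwise nonproportional vectors in a plane. By Lemma 1, we may take $w_1=(0,1)$ and $w_i=(1,s_i)$ for $i\ge2$, with distinct $s_i$. These transformations preserve cross-ratios. Four such vectors are harmonic exactly when $s_2,s_3,s_4$ form an arithmetic progression in some order.

**Failure.** If $N\le3$, or if $N=4$ and the vectors are harmonic, a further change of basis puts all $s_i$ in $\{-1,0,1\}$. Apply Lemma A.1 to the two coordinate forms. The determinant $f^2+g^2$ is positive at every nonzero vector.

**Identification.** Let $N\ge4$, and take a mismatch with signed permutations $P_i=P_{w_i}$, normalized so that $P_1=I$. We show that $N=4$ and that the vectors are harmonic.

Since $B-\tilde B$ vanishes at $w_1$, the matrix

$$
D=B(w_i)-\tilde B(w_i)=B(w_i)(I-P_i)
$$

is the same for all $i\ge2$. Hence these $I-P_i$ share the kernel $F=\ker D$. Let $\Pi$ be the orthogonal projection on $F^\perp$, and let $G_i=(I-P_i)^+$ be the Moore–Penrose inverse. The matrix $I-P_i$ is normal, so $(I-P_i)G_i=\Pi$ and $\Pi G_i=G_i$. Using $D^+D=\Pi$, we get

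$$
G_i=D^+DG_i=D^+B(w_i)\Pi=G+s_iH,\qquad i\ge2, \tag{A.2}
$$

for fixed matrices $G$ and $H$. If $H=0$, then $P_2=P_3$. This gives $\tilde B=BP_2$ on the whole plane, which is impossible for a mismatch. So $H\ne0$.

A signed permutation $P$ splits into cycles. On the coordinates of a cycle of length $k$, we have $P^k=\pm I$, and we call the cycle positive or negative accordingly. A negative cycle fixes no nonzero vector. A positive cycle fixes exactly one line, spanned by a vector whose support is the whole cycle. The supports of the positive cycles of $P_i$ are therefore the minimal supports of nonzero vectors in $F$, and they are the same for all $i\ge2$. All $G_i$, and hence $H$, are block diagonal with respect to these supports and the set of remaining coordinates.

On a positive cycle of length $k$, the matrix $P_i$ is orthogonal with characteristic polynomial $\lambda^k-1$. The corresponding block of $G_i$ has squared Frobenius norm

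$$
\sum_{\lambda^k=1,\ \lambda\neq1}|1-\lambda|^{-2},
$$

which does not depend on $i$. By (A.2), this squared norm is a polynomial in $s_i$ of degree at most two. It takes the same value at three points, so that block of $H$ is zero.

Thus $H$ has a nonzero entry in the remaining block, where all cycles are negative. On a negative cycle of length $k$,

$$
(I-P)^{-1}=\tfrac12(I+P+\dots+P^{k-1}),
$$

and these powers have their nonzero entries in different positions. All entries of $G_i$ in the remaining block therefore lie in $\{-\frac12,0,\frac12\}$. By (A.2), one of these entries is a nonconstant affine function of $s_i$, so it takes $N-1\ge3$ distinct values. Hence $N=4$, and $s_2,s_3,s_4$ form an arithmetic progression in some order. ∎

### A.5 Encoding matrix equations in a design

An *expression* is formed from $I$ and variables $S_1,\dots,S_k$ by sums, rational multiples, products and inverses. A *system* is a finite list of identities between expressions. A *real solution* consists of real matrices of a common size $L\ge1$ with $S_j^2=I$, such that all the inverses exist and all the identities hold. The solution is *integral* if the $S_j$ are signed permutations and the value of every subexpression is an integer matrix.

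**Lemma A.3.** *From a system one can compute a design with positive rational weights such that:*

*(a) an integral solution of size $L$ yields a mismatch of order $2L$ with invertible regime matrices;*

*(b) a mismatch of any order yields a real solution.*

*The number $M$ and an upper bound on $N$ depend on the form of the expressions but not on their rational coefficients. For systems without inverses, the computation takes polynomial time.*

*Proof.* **Step 1: elementary equations.** Put $X_0=I$ and $X_j=S_j$ for $1\le j\le k$. We introduce further unknowns $X_{k+1},\dots,X_K$ and write $X(u)=\sum_{l=0}^Ku_lX_l$. We replace the system by equations

$$
X(u)X_j=X(v),\qquad (u,v)\in\mathcal E_j,\quad j=0,\dots,k, \tag{A.3}
$$

where each $\mathcal E_j$ is a finite set of pairs of integer vectors. The case $j=0$ covers linear equations.

To do this, expand a statement $Y\varphi=Y^*$, where $Y,Y^*$ are unknowns and $\varphi$ is an expression, by the following recursion. Each step uses new unknowns $Y_1,Y_2$.

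| $\varphi$ | Replacement for $Y\varphi=Y^*$ |
|---|---|
| $I$ or $S_j$ | already of the form (A.3) |
| $\psi+\chi$ | $Y\psi=Y_1,\quad Y\chi=Y_2,\quad Y_1+Y_2=Y^*$ |
| $(a/b)\psi$ | $Y\psi=Y_1,\quad aY_1=bY^*$ |
| $\psi\chi$ | $Y\psi=Y_1,\quad Y_1\chi=Y^*$ |
| $\psi^{-1}$ | $Y^*\psi=Y,\quad Y_1\psi=X_0$ |

An identity $\varphi=\psi$ becomes $X_0\varphi=Y$ and $X_0\psi=Y$, with $Y$ new. Add the equations $X_jX_j=X_0$ for $j\le k$, and include the trivial equations $X_l=X_l$ in $\mathcal E_0$.

A solution of (A.3) in real square matrices with $X_0=I$ gives a real solution of the system. An integral solution extends to an integer solution of (A.3), because each new unknown is a product of values of subexpressions.

**Step 2: the vectors.** Let $M=2(K+1)$ and write points of $\mathbb R^M$ as pairs $(u,v)$. Let $\iota_0,\dots,\iota_K$ be the unit vectors of $\mathbb R^{K+1}$. We use the following base points and directions.

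| Base point $h$ | Directions $g$ |
|---|---|
| $h_+=(\iota_0,0)$ | $(\iota_l,0)$, $l=1,\dots,K$ |
| $h_-=(0,\iota_0)$ | $(0,\iota_l)$, $l=1,\dots,K$ |
| $h_j=(\iota_0,\iota_j)$, $j=0,\dots,k$ | the elements of $\mathcal E_j$ |

Let $\mathcal V$ consist of all the vectors $h$, $h+2g$, $h+4g$ and $h+6g$. This set spans $\mathbb R^M$. Each of its vectors is congruent to its base point modulo $2$ and is therefore nonzero.

**Step 3: a solution gives a mismatch on $\mathcal V$.** Given an integral solution, put

$$
B(u,v)=X(u)+\mathrm iX(v),\qquad\tilde B(u,v)=X(u)-\mathrm iX(v).
$$

An integer matrix congruent to $I$ modulo $2$ has odd determinant and is invertible. At vectors attached to $h_+$, we have $v=0$ and $X(u)\equiv I$, so $P_w=I$. At vectors attached to $h_-$, we have $u=0$ and $X(v)\equiv I$, so $P_w=-I$. At vectors attached to $h_j$, we have $X(u)\equiv I$ and $X(v)=X(u)X_j$. Since $X_j^2=I$,

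$$
B(u,v)=X(u)(I+\mathrm iX_j),\qquad \tilde B(u,v)=B(u,v)(-\mathrm iX_j).
$$

The identity $(I+\mathrm iX_j)(I-\mathrm iX_j)=2I$ shows that $B(u,v)$ is invertible. Thus $(B,\tilde B)$ is a mismatch.

**Step 4: a mismatch on $\mathcal V$ gives a solution.** Apply Lemma A.2 with $w^*=h_+$. Every direction $g$ of a base point $h$ satisfies

$$
\tilde C(g)=C(g)Q_h. \tag{A.4}
$$

This is immediate if $g$ is a multiple of $h$. Otherwise, $h,h+2g,h+4g,h+6g$ are four nonharmonic vectors in a plane. By Appendix A.4 they carry the same signed permutation, and (A.4) follows by subtraction.

Write $C(u,v)=a(u)+b(v)$ with $a$ and $b$ linear, and put $Q=Q_{h_-}$ and $Q_j=Q_{h_j}$. Applying (A.4) at $h_+$ and $h_-$ gives

$$
\tilde C(u,v)=a(u)+b(v)Q
$$

on all of $\mathbb R^M$. If $Qx=x$, then $\tilde C(w)x=C(w)x$ for all $w$. In that case every $Q_w$ fixes $x$, so $x=0$.

For $(u,v)\in\mathcal E_j\cup\{h_j\}$, the relation $\tilde C(u,v)=C(u,v)Q_j$ reads

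$$
a(u)(I-Q_j)=b(v)(Q_j-Q). \tag{A.5}
$$

Suppose $Q_jx=Qx$. Then (A.5) at $h_j$ gives $a(\iota_0)(I-Q)x=0$. Since $a(\iota_0)=C(h_+)$ has full column rank, $Qx=x$ and hence $x=0$. So $Q_j-Q$ is invertible, and (A.5) becomes

$$
b(v)=a(u)J_j,\qquad J_j=(I-Q_j)(Q_j-Q)^{-1}.
$$

The trivial equations in $\mathcal E_0$ give $b(v)=a(v)J_0$ for all $v$. The matrix $J_0$ is invertible because $b(\iota_0)=C(h_-)$ has full column rank. Therefore

$$
a(v)=a(u)J_jJ_0^{-1},\qquad(u,v)\in\mathcal E_j\cup\{h_j\}.
$$

Let $\Lambda$ be a left inverse of $a(\iota_0)$, and set $X_l=\Lambda a(\iota_l)$. Then $X_0=I_r$. The last display at $h_j$ gives $X_j=J_jJ_0^{-1}$, and on $\mathcal E_j$ it gives (A.3).

**Step 5: conversion to weights.** Let the integer $c$ exceed the absolute value of every coordinate occurring in $\mathcal V$. At each point of $\mathcal V$, one of $u_0$ and $v_0$ is odd, so $\ell=u_0+cv_0$ is a nonzero integer. Denote the coordinates other than $u_0$ by $\zeta_2,\dots,\zeta_M$, and put $\zeta_1=-(\zeta_2+\dots+\zeta_M)$. The linear map

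$$
(u,v)\mapsto\Big(\frac{\ell}{M}+\frac{\zeta_m}{2M^2c}\Big)_{m=1}^M
$$

is invertible, and the coordinates of each image sum to $\ell$. Apply it to $\mathcal V$ and divide each image by its $\ell$. Since $|\zeta_m|<Mc$, the results are positive rational weight vectors. They form the required design, by Lemma 1.

The preimage of a unit vector has $\ell=1$ and even integers $\zeta_m$. It is therefore congruent to $h_+$ modulo $2$. The regime matrices of the mismatch in Step 3 are thus congruent to $I$ and invertible. The claims on size and running time follow from the construction. ∎

The next lemma is what allows $M$ to be fixed.

**Lemma A.4.** *There is a single expression $\Psi$ with the following property. For every square integer matrix $\Gamma$ and all sufficiently large $L$, some $L\times L$ signed permutations with square $I$ give $\Psi$ the value $\operatorname{diag}(\Gamma,0)$ and give every subexpression an integer value.*

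*Proof.* Every permutation is a product of two involutions. Including a diagonal sign matrix, every signed permutation is a product of three signed permutations with square $I$.

Call a matrix *partial* if its entries lie in $\{0,\pm1\}$ and each row and column has at most one nonzero entry. Complete such a matrix to a signed permutation twice, with opposite signs on the added entries. The average of the two completions is the original matrix. Every partial matrix is thus a value of $\frac12(S_1S_2S_3+S_4S_5S_6)$.

Let $\Pi,F_1,F_2,\Theta$ be four copies of this expression in separate variables, and put

$$
\Psi=\Pi(I-F_1)^{-1}\Theta(I-F_2)^{-1}\Pi.
$$

Suppose $\Gamma$ is $s\times s$. For large $L$, choose $s$ disjoint chains of coordinates, each of length $1+\sum_{i,j}|\Gamma_{ij}|$, with chain $i$ starting at coordinate $i$. Let $(F_1)_{xy}=1$ when $y$ immediately follows $x$ in a chain, and let all other entries be zero. Put $F_2=F_1'$, and let $\Pi$ project on the first $s$ coordinates.

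The matrix $F_1$ is nilpotent, so both inverses are integer matrices. For $i\le s$, row $i$ of $(I-F_1)^{-1}$ is the indicator of chain $i$. Hence, for $i,j\le s$, the entry $\Psi_{ij}$ is the sum of the entries of $\Theta$ with row in chain $i$ and column in chain $j$. All other entries of $\Psi$ vanish. Place $|\Gamma_{ij}|$ entries equal to the sign of $\Gamma_{ij}$ in that block of $\Theta$. The chains are long enough to do so without using a row or column twice. ∎

### A.6 Proof of Theorem 4

**Part (i).** By the Davis–Putnam–Robinson–Matiyasevich theorem (see Davis, 1973), there is a polynomial $\pi$ with integer coefficients such that $n\in\mathcal R$ if and only if $\pi(n,z_1,\dots,z_q)=0$ for some nonnegative integers $z_1,\dots,z_q$.

Let $G$, $U$ and $Z$ each be a product of three variables. Let $D_i$ and $E_i$, $i=1,\dots,q$, be copies of $\Psi$. All these expressions use separate variables. Put $H_i=E_iD_i$, and let $\Sigma_n$ be the system

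$$
\begin{gathered}
UG=G^2U,\qquad D_iH_i-H_iD_i=D_i,\qquad H_iH_j=H_jH_i,\\
\pi(n,H_1,\dots,H_q)\,(ZG+GZ)=0.
\end{gathered}
$$

The integer $n$ enters only through coefficients. The designs $\mathcal W_n$ given by Lemma A.3 therefore have a fixed $M$ and bounded $N$. It remains to prove two implications.

*If $\Sigma_n$ has a real solution, then $n\in\mathcal R$.* The matrices $G$, $U$ and $Z$ are invertible. Since $G$ is similar to $G^2$, squaring maps the finite set of eigenvalues of $G$ onto itself and is therefore injective on it. The eigenvalues are nonzero, so $\mu$ and $-\mu$ are never both eigenvalues. Thus $G$ is not similar to $-G$, and $ZG+GZ\neq0$.

It follows that $\pi(n,H_1,\dots,H_q)$ is singular. The $H_i$ commute and can be triangularized together over $\mathbb C$. Hence $\pi(n,z_1,\dots,z_q)=0$ for some eigenvalues $z_i$ of $H_i$.

The usual ladder argument shows that these eigenvalues are nonnegative integers. If $H_ix=\mu x$ with $x\ne0$ and $\mu\ne0$, then $D_ix\ne0$ because $H_i=E_iD_i$. Moreover, $H_iD_ix=(\mu-1)D_ix$. An eigenvalue outside $\{0,1,2,\dots\}$ would therefore generate infinitely many eigenvalues. So $n\in\mathcal R$.

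*If $n\in\mathcal R$, then $\Sigma_n$ has an integral solution.* Take nonnegative integers $z_i$ with $\pi(n,z_1,\dots,z_q)=0$. Consider the polynomials in $\tau_1,\dots,\tau_q$ of degree at most $z_i$ in each $\tau_i$. Use the monomial basis, with $\tau_1^{z_1}\cdots\tau_q^{z_q}$ listed first. Let $D_i$ be differentiation with respect to $\tau_i$. Let $E_i$ be multiplication by $\tau_i$, with terms of excessive degree deleted.

Then $H_i$ multiplies each monomial by its degree in $\tau_i$, and both families of commutation identities hold. They still hold after padding these integer matrices with zeros. By Lemma A.4, the padded matrices are values of $\Psi$ for a common odd size $L$.

Index the unit vectors of $\mathbb R^L$ as $\iota_0,\dots,\iota_{L-1}$, and define signed permutations by

$$
G\iota_x=\iota_{(x+1)\bmod L},\qquad U\iota_x=\iota_{2x\bmod L},\qquad Z\iota_x=(-1)^x\iota_x.
$$

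Each is a product of three signed permutations with square $I$, and $UG=G^2U$. The matrix $ZG+GZ$ sends $\iota_{L-1}$ to $2\iota_0$ and all other unit vectors to zero. Finally,

$$
\pi(n,H_1,\dots,H_q)\iota_0=\pi(n,z_1,\dots,z_q)\iota_0=0.
$$

This is an integral solution. By Lemmas 1 and A.3, $\mathcal W_n$ is identifying exactly when $n\notin\mathcal R$.

**Part (ii).** We first show that failure has a short certificate. For a fixed nonconstant family $(P_w)$, the pairs $(B,\tilde B)$ satisfying (2.2) form a rational linear space with a basis of polynomial bit length. If the family admits a mismatch, $\prod_{w}\det B(w)$ is a nonzero polynomial of degree at most $Nd$ on that space. It is then nonzero at some point whose coordinates in this basis lie in $\{0,\dots,Nd\}$. That point is a mismatch that can be verified in polynomial time, so the problem is in coNP. Searching over all such families and points also decides the problem for any given $d$.

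For hardness, take a 3-SAT formula and introduce a variable $S_j$ for each Boolean variable. Require all $S_j$ to commute. For each clause, require a product of three factors to vanish, using $I-S_j$ for a positive literal and $I+S_j$ for a negated one. Lemma A.3 converts this system to a design in polynomial time.

A satisfying assignment, with $1$ for true and $-1$ for false, is an integral solution of size one. It yields a mismatch of order two, and hence one of order $d$. Conversely, a mismatch yields commuting real matrices with $S_j^2=I$. They have a common eigenvector, whose eigenvalues form a satisfying assignment. The design is therefore $d$-identifying exactly when the formula is unsatisfiable. ∎
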